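\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Pp}{\Pi^{\perp}}
\newcommand{\wh}{\widehat}

\title{Fast Two-photon Microscopy with Evenly Spaced Lines:\\ An Exact Law for Speed, Resolution and Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-photon microscope can run faster by blurring across scan lines, reading a few lines per frame, and completing the video with a low-rank model. This is the NORA design of Whang, Thomas, Yi and Charles. Its analysis uses random lines, but a scan mirror is better suited to evenly spaced ones, and the designers suggested that these should also work. We determine exactly when they do. Suppose that each frame reads every $D$th line, with a varying offset, after a low-pass blur $B$. Then a generic blurred video of rank $R$ is determined by its samples if and only if
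\[
(D-1)R\le \dim\ker B .
\]
An invertible blur therefore permits no speed-up, and every $R$ dimensions that the blur removes raise the speed-up by one. We give the exact criterion for every shift-invariant blur and every finite library of scan patterns. A three-step spectral method attains the threshold. Under noise and an explicit signal-to-noise condition, it matches the oracle error for random lines up to a constant in long recordings. For localized cells with random texture, it needs only polylogarithmically many samples per cell per frame. In contrast, for $N$-pixel Gaussian footprints and an ideal blur, nuclear-norm minimization stops working at $D\approx\sqrt{N/R}$, although recovery remains possible up to $D\approx N/R$.
\end{abstract}

\section{Introduction}

Fast indicators of neural activity call for frame rates well above those of a conventional two-photon microscope. The bottleneck is the raster scan, whose duration grows with the number of lines. Speed is thus paid for in resolution or field of view, and many instruments have been designed to lower this price~\cite{wu,slap}.

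Neuroimaging with Oblong Random Acquisition (NORA)~\cite{nora} does so with little new hardware. It stretches the point-spread function (PSF) along the slow axis, reads a random subset of lines in each frame, and reconstructs the video by nuclear-norm minimization. Its authors identify one obstacle to building it: irregular gaps force the slow mirror to accelerate between lines. They propose evenly spaced lines instead, and expect these to suffice if the patterns differ enough between frames.

Matrix completion theory suggests the opposite. With spacing $D$ there are only $D$ patterns, and no two share a pixel. The observed entries form $D$ disconnected blocks, and nothing appears to tie the blocks together.

We show that the blur ties them together, through the frequencies that it removes. Each block reveals the spatial components on its own lines, up to a change of basis. A wrong choice of bases modulates the components periodically along the slow axis. This pushes energy into frequencies that the optics cannot transmit, where it can be detected. Theorem~\ref{thm:law} turns this mechanism into an exact law, and Theorem~\ref{thm:library} says exactly how different arbitrary patterns must be. Theorems~\ref{thm:noise} and~\ref{thm:cells} show that recovery is stable. Theorem~\ref{thm:nuc} shows that the reconstruction method has to change, because the nuclear norm reaches only the square root of the possible speed-up.

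\section{Background}

\textbf{Matrix completion:}
Nuclear-norm minimization recovers an incoherent low-rank matrix from independently sampled entries~\cite{cr,gross}, and the optimal order of the sample size is now known~\cite{hariri,yan}. Guarantees also exist when each column is measured by its own Gaussian matrix~\cite{nv}. The theorem in~\cite{nora} likewise concerns random measurements, and we do not use it. None of these results covers a disconnected pattern. In dynamic MRI, lattice sampling is commonly paired with training data~\cite{tsao}, and low-rank recovery has been proposed as a more flexible approach~\cite{haldar}.

\textbf{Subspaces from projections:}
Jacobs~\cite{jacobs} fitted low-rank models by intersecting the constraints from fully observed blocks, and our algorithm follows this idea. Pimentel-Alarc\'on, Boston and Nowak~\cite{pbn} characterized the coordinate projections that determine a generic subspace, without blur. Lov\'asz~\cite{lovasz} computed the span of a family of subspaces cut by a generic hyperplane, and Raz and Wigderson~\cite{rw} treated higher codimension. Theorem~\ref{thm:library} is an application of their formula. We include a short proof of the formula, since we need a symmetric minimizer to obtain Theorem~\ref{thm:law}.

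\textbf{Blind identification:}
For a low-pass blur, a Fourier transform turns our samples into evaluations of an unknown polynomial matrix applied to unknown inputs. The noiseless mechanism is then that of blind multichannel identification~\cite{xu,alm}, which rests on minimal polynomial bases~\cite{forney}. The spectral methods used there have small spectral gaps. Lee, Krahmer and Romberg~\cite{lkr} obtained nonasymptotic bounds for one source by adding a random subspace prior that widens the gap. We allow many sources and arbitrary passbands, use no such prior, and show that a small gap need not increase the order of the error.

\section{Evenly Spaced Scan Design}

\textbf{Data acquisition:}
An image has $L$ lines of $W$ pixels and is a function on $\Z_L\times\Z_W$, with $N=LW$. The first coordinate $y$ is the slow axis. The blur $B$ is convolution with a real kernel $b$, scaled so that $\|b\|_2=1$. Its transfer function $\hat b$ then has mean square one. The \emph{passband} is $\Omega=\{\omega:\hat b(\omega)\ne0\}$. Let $\cH$ be the range of $B$, let $\Pi$ project onto $\cH$, and put $\Pp=I-\Pi$. A finite aperture gives a band limit, and stretching the PSF lowers it.

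No scan sees the part of a video $X\in\R^{N\times T}$ in $\ker B$. Our target is therefore the blurred video $M=BX$, which determines $\Pi X$. It has rank $R\ge1$ and compact SVD $M=U\Sigma V^T$.

Let $D\ge2$ divide $L$, and put $m=L/D$ and $n=N/D$. The \emph{comb} with offset $s\in\Z_D$ consists of the lines $y\equiv s \pmod D$, and $S_s\in\R^{n\times N}$ selects its pixels. Frame $t$ reads comb $s_t$, so the speed-up is $D$. Write $U_s=S_sU$, and let $V_s$ contain the rows of $V$ for the $T_s$ frames with offset $s$. The data are
\begin{equation}\label{eq:data}
Y_s=U_s\Sigma V_s^T+E_s,\qquad s\in\Z_D,
\end{equation}
where $E_s$ is noise. The schedule is \emph{spanning} if every $V_s$ has rank $R$. For generic activity, cycling through the offsets is spanning once $T\ge DR$.

We call $M$ \emph{identifiable} if it is the only matrix of rank at most $R$, with columns in $\cH$, that fits the noiseless data. ``Almost every video'' means that $\col M=\col(BF)$, where the footprint matrix $F\in\R^{N\times R}$ lies outside a null set. This null set does not depend on the activity or the schedule.

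\textbf{Recovering the missing lines:}
The reconstruction has three steps.
\begin{enumerate}
\item For each $s$, compute the leading $R$-dimensional left singular subspace of $Y_s$. Let $\wh\cE$ be the $DR$-dimensional space of images whose restriction to each comb lies in the corresponding subspace.
\item Let $\wh U$ consist of $R$ orthonormal eigenvectors with the smallest eigenvalues of the form $\|\Pp x\|^2$ on $\wh\cE$.
\item Fit each frame to its samples by least squares in $\col\wh U$. Call the result $\wh M$.
\end{enumerate}

For $d\mid L$, let $\cA_d=\{(jL/d,0):j\in\Z_d\}$ be the frequency shifts that spacing $d$ confuses.

\begin{theorem}[Exact law]\label{thm:law}
Let $R\le|\Omega|$, and consider noiseless data from a spanning schedule. If
\begin{equation}\label{eq:alias}
(d-1)R\le\big|(\Omega+\cA_d)\setminus\Omega\big|\qquad\text{for every divisor $d$ of $D$},
\end{equation}
then almost every rank-$R$ video is identifiable and $\wh M=M$. Otherwise no rank-$R$ video is identifiable. If $B$ acts along the slow axis and passes $k$ consecutive frequencies, then \eqref{eq:alias} is equivalent to
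\begin{equation}\label{eq:law}
(D-1)R\le W(L-k)=\dim\ker B .
\end{equation}
\end{theorem}

The law has no unspecified constant and no incoherence assumption. At equality in \eqref{eq:law} with $T=DR$, the number of samples is $NR=R(|\Omega|+T-R)$, which is exactly the number of degrees of freedom. As an example, take a $400\times400$ image with $k=199$. A generic video of rank $1000$ is recovered from five evenly spaced lines per frame. With an invertible blur, even rank one cannot be recovered from every second line.

\section{Results}

Throughout, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm. All proofs are in Appendix~\ref{app:proof}.

\textbf{Arbitrary scan patterns:}
Let $\{S_s\}_{s\in\cS}$ be any finite library of linear measurement maps, and let $B$ be any matrix. The notions of spanning and identifiability carry over. For $I\subseteq\cS$, let $r(I)$ be the rank of the matrix obtained by stacking $S_sB$ for $s\in I$.

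\begin{theorem}\label{thm:library}
Let $R\le\dim\cH$, and let the schedule be spanning. If
\begin{equation}\label{eq:part}
\sum_{I\in\mathcal P}\big(r(I)-R\big)\ge\dim\cH-R\qquad\text{for every partition $\mathcal P$ of $\cS$},
\end{equation}
then almost every rank-$R$ video is identifiable. Otherwise none is.
\end{theorem}

Condition \eqref{eq:part} can be tested in polynomial time~\cite[Theorem 1.6]{rw}. It also gives a remedy for an invertible blur, which is to use two mirror speeds.

\begin{corollary}\label{cor:two}
Let $B$ be invertible, and let $D_1,D_2\ge2$ be coprime divisors of $L$. With a spanning schedule over all combs of these two spacings, almost every rank-$R$ video is identifiable if and only if $(D_1+D_2-1)R\le N$.
\end{corollary}

\textbf{Recovery from noisy samples:}
We return to one spacing. Put $\zeta=e^{2\pi i/D}$, and let $\Phi_j$ multiply an image by $\zeta^{jy}$. This shifts frequencies by $(jm,0)$. Define
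\[
\lambda_j=\frac1N\|\Pp\Phi_jB\|_F^2,\qquad
\eta=\sum_{j\ne0}\frac1{\lambda_j},\qquad
\chi=\sum_{j\neq0}\frac{\|\Pp\Phi_jB\|^2}{\lambda_j}.
\]
Thus $\lambda_j$ is the fraction of the blur's energy that the $j$th shift moves out of the passband. We assume $\lambda_j>0$ for $j\ne0$. Since $\lambda_j\le1$, we have $\eta\ge D-1$.

Our two examples act along the slow axis and pass $k$ centered frequencies, with $L/4\le k\le L/2$. Put $x_j=\min(j,D-j)/D$.
\begin{itemize}
\item The \emph{ideal blur} has a flat transfer function. Here $\lambda_j\asymp x_j$ and $\eta\asymp D\log D$.
\item The \emph{Fej\'er blur} has a triangular transfer function and a nonnegative PSF. Here $\lambda_j\asymp x_j^3$, $\|\Pp\Phi_jB\|^2\asymp x_j^2$ and $\eta\asymp D^3$.
\end{itemize}
Both have $\|B\|\le C$ and $\chi\asymp D\log D$.

For $g=(g_s)_{s\in\Z_D}$ with $g_s\in\R^R$, write $g_s=\sum_j\hat g_j\zeta^{js}$. Let $U\circ g=\sum_j\Phi_jU\hat g_j$, which is the image equal to $U_sg_s$ on comb $s$. We use three deterministic conditions.
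\begin{itemize}
\item[(A1)] $\frac14I\preceq D\,U_s^TU_s\preceq4I$ for all $s$.
\item[(A2)] $\|\Pp(U\circ g)\|^2\ge\frac14\sum_{j\ne0}\lambda_j\|\hat g_j\|^2$ for all $g$.
\item[(A3)] $\frac14I\preceq D\,V_s^TV_s\preceq4I$ and $T_s\le4T/D$ for all $s$.
\end{itemize}
Let $\mu R/T$ be the largest squared row norm of $V$. By the matrix Chernoff bound~\cite{tropp}, independent uniform offsets satisfy (A3) with probability $1-N^{-3}$ once $T\ge C\mu DR\log N$.

\begin{theorem}\label{thm:noise}
Assume (A1)--(A3) and $n\ge2R$, and let the noise entries be independent $\mathcal N(0,\sigma^2)$. Suppose that the smallest singular value in $\Sigma$ satisfies
\begin{equation}\label{eq:snr}
\sigma_R^2\ge C\sigma^2D\,(T+\eta^2N).
\end{equation}
Then there is an event $\mathcal G$ of probability at least $1-2De^{-n}$ such that
\[
\E\big[\|\wh M-M\|_F^2\,\mathbf 1_{\mathcal G}\big]\le C\sigma^2DR\,(T+N+R\eta).
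\]
\end{theorem}

The bound does not involve the condition number of $M$. For comparison, take any random scan that reads each pixel of each frame with probability $1/D$. If an oracle reveals $U$ or $V$, the problem becomes linear, with expected Fisher information $I/(D\sigma^2)$. By the Cram\'er--Rao and Jensen inequalities, unbiased estimators then have error at least $\sigma^2DRT$ or $\sigma^2DR|\Omega|$, respectively. Theorem~\ref{thm:noise} matches the larger of these up to a constant when $|\Omega|\asymp N$ and $R\eta\le T+N$.

\textbf{Localized cells:}
Let cell $r$ have a mask $a_r\ge0$ with $\|a_r\|_2=1$. Assume that each comb carries between $1/(2D)$ and $2/D$ of the mass of $a_r^2$. A uniform mask on any rectangle at least $D$ lines tall qualifies. Let the footprint be $F_r=\diag(a_r)\xi_r$, where the $\xi_r$ are independent standard Gaussian images. Crowding is measured by $\rho=\|\sum_ra_r^2\|_\infty$.

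\begin{theorem}\label{thm:cells}
If $\rho\,(\chi+D\|B\|^2)\log^2N\le c$, then $n\ge2R$, and with probability at least $1-2N^{-3}$ the space $\col(BF)$ has dimension $R$ and its orthonormal bases satisfy (A1) and (A2). Moreover, under a spanning schedule, almost every choice of footprints on these supports gives an identifiable video. This includes almost every nonnegative choice.
\end{theorem}

Suppose that the masks are uniform with area at least $\alpha$, and that at most $q$ cells overlap at any pixel. For either example blur, the hypothesis holds when
\[
\alpha/D\ge Cq\log^3N.
\]
The left side is the number of samples per cell per frame. The number of cells does not appear.

\textbf{The limit of the nuclear norm:}
Consider the program
\begin{equation}\label{eq:nn}
\min\|M'\|_*\quad\text{subject to $M'=\Pi M'$ and $M'$ fits the noiseless data.}
\end{equation}
For the ideal blur, $B$ is a multiple of $\Pi$, and \eqref{eq:nn} is the noiseless NORA program up to scaling. Let $\Psi_j=\diag(\zeta^{js_t})_{t\le T}$, and put
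\[
\Delta_j=V^T\Psi_jV-U^T\Phi_jU .
\]

\begin{theorem}\label{thm:nuc}
\begin{enumerate}
\item[(a)] If $M$ solves \eqref{eq:nn}, then $\|\Delta_j\|\le\|\Pp\Phi_jU\|^2$ for every $j$.
\item[(b)] If the schedule is spanning, (A2) holds and $\max_j\|\Delta_j\|<1/(12\eta)$, then $M$ is the unique solution.
\end{enumerate}
Now take the ideal blur and $X=FG$, where $F$ has independent $\mathcal N(0,1/N)$ entries, $G\in\R^{R\times T}$ is any fixed matrix of rank $R$, and $2\le R\le n$. Let the schedule be independent of $F$.
\begin{enumerate}
\item[(c)] If $D^2R\log^4N\le c\min(N,T/\mu)$ and the offsets are independent and uniform, then $M$ is the unique solution with probability at least $1-CN^{-3}$.
\item[(d)] If $D^2R\ge CN$, then for every $T$ and every schedule, $M$ is not a solution with probability at least $1-e^{-R}$.
\end{enumerate}
\end{theorem}

In this model the nuclear norm thus stops at $D\approx\sqrt{N/R}$, up to logarithms, however long the recording. The spectral method is exact up to $D=1+\dim\ker B/R\ge N/(2R)$. It is stable up to $D\approx N/(R\log^3N)$ under (A3) and \eqref{eq:snr}.

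\section{Discussion}

Evenly spaced scanning can work, as suggested in~\cite{nora}, but changing the offset is not enough by itself. The blur must remove frequencies, or the mirror must use more than one speed. In~\cite{nora}, the stretched PSF serves to collect light from skipped lines. With one spacing it has a second role, since its band limit supplies the only link between different offsets. The size of the stopband sets the attainable speed, and the sharpness of the band edge controls our noise bound through $\eta$.

\textbf{Limitations:}
We assume periodic boundaries, exact low rank, an exact band limit and Gaussian noise. A Gaussian PSF with a small but nonzero transfer function falls under the negative part of Theorem~\ref{thm:law} and under Corollary~\ref{cor:two}; we do not analyze approximate recovery for it. A known rigid displacement by whole pixels only relabels the offset, but unknown motion is not treated. We verify (A2) only for centered Gaussian textures, and we do not claim that the factor $\eta^2$ in \eqref{eq:snr} is necessary. We report no experiments.

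\appendix
\section{Appendix: Implementation Details}

Step 1 gives an orthonormal basis $P_{\wh\cE}\in\R^{N\times DR}$ of $\wh\cE$, with each column supported on one comb. Step 2 diagonalizes $P_{\wh\cE}^T\Pp P_{\wh\cE}$. Using FFTs for $\Pp$, this takes $O(NDR\log N+NDR^2+D^3R^3)$ operations, independently of $T$. Step 3 needs one pseudo-inverse per offset. The only inputs besides the samples and schedule are $R$ and $\Omega$.

\section{Appendix: Proofs of the Recovery Guarantees}\label{app:proof}

We first reduce identifiability to the dimension of one linear space and compute that dimension. We then bound the noise, verify (A1) and (A2), and analyze dual certificates for \eqref{eq:nn}.

\subsubsection*{Useful definitions and theorems}

\emph{Gaussian matrices}~\cite{versh}. The singular values of a standard Gaussian $p\times q$ matrix, $p\ge q$, are at most $\sqrt p+\sqrt q+t$ with probability at least $1-e^{-t^2/2}$. They are at least $\sqrt p-\sqrt q-t$ with the same probability.

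\emph{Pseudo-inverses} (Wedin; see~\cite{stewart}). For matrices of the same size,
\begin{equation}\label{eq:wedin}
\|A^+-A'^+\|\le2\max(\|A^+\|,\|A'^+\|)^2\,\|A-A'\|.
\end{equation}

\emph{Noncommutative Khintchine inequality}~\cite{pisier}. Let $\|\cdot\|_p$ be the Schatten norm, $p\ge2$, and let the $\gamma_a$ be independent standard Gaussians. Then $(\E\|\sum_a\gamma_aH_a\|_p^p)^{1/p}$ is at most $C\sqrt p$ times the larger of the Schatten norms of the horizontal and vertical concatenations of the $H_a$.

\subsection{Counting the ambiguities}

Here the library is arbitrary, and $U$ may be any basis of $\col M$. Define
\[
\cK(U)=\{h\in\cH:\ S_sh\in\col(S_sU)\text{ for all }s\}\ \supseteq\ \col U.
\]

\begin{lemma}\label{lem:id}
Under a spanning schedule, $M$ is identifiable if and only if every $S_sU$ has rank $R$ and $\cK(U)=\col U$.
\end{lemma}

\begin{proof}
Suppose both conditions hold, and let $M'$ be a competing video. Then $S_s(\col M')$ contains $\col Y_s=\col(S_sU)$, which has dimension $R$. So the two spaces are equal for all $s$, and $\col M'\subseteq\cK(U)=\col U$. Injectivity of $S_sU$ now determines each frame.

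If $S_sUv=0$ for some $v\ne0$, we can add $Uv$ to a frame with pattern $s$ without changing the data. Finally, suppose $h\in\cK(U)\setminus\col U$, with $S_sh=S_sUg_s$. For small $\epsilon\ne0$, put $U'=U+\epsilon he_1^T$, so that $S_sU'=S_sU(I+\epsilon g_se_1^T)$. Replace each frame $Uv_t$ by $U'(I+\epsilon g_{s_t}e_1^T)^{-1}v_t$. The data are unchanged, and the column space becomes $\col U'\neq\col U$.
\end{proof}

Let $\cW_s=\col(\Pi S_s^T)$ and $\cW_I=\sum_{s\in I}\cW_s$, so that $\dim\cW_I=r(I)$. Put $\cW_s(U)=\cW_s\cap(\col U)^\perp$. Then $\cK(U)$ is the orthogonal complement of $\sum_s\cW_s(U)$ in $\cH$. If every $S_sU$ has rank $R$, then $\cW_I\cap(\col U)^\perp$ has dimension $r(I)-R$ for nonempty $I$. Hence, for every partition $\mathcal P$,
\begin{equation}\label{eq:upper}
\dim\cH-\dim\cK(U)\le\sum_{I\in\mathcal P}(r(I)-R).
\end{equation}

\begin{lemma}[cf.~\cite{lovasz,rw}]\label{lem:lov}
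Suppose $r(\{s\})\ge R$ for all $s$. There is a partition $\mathcal P_*$ that gives equality in \eqref{eq:upper} for almost every $U\in\cH^R$. It is invariant under every orthogonal map of $\cH$ that permutes the $\cW_s$.
\end{lemma}

\begin{proof}
A \emph{relation} on $I$ is a family $(w_s)_{s\in I}$ with $w_s\in\cW_s$, $U^Tw_s=0$ and $\sum_sw_s=0$. The relations are the kernel of a matrix that depends affinely on $U$. Outside a proper algebraic subset of $\cH^R$, all these matrices have their maximal rank and all $S_sU$ have rank $R$. Fix $U$ outside that subset. The numbers $f(I)=\dim\sum_{s\in I}\cW_s(U)$ do not depend on this choice.

Call $I$ a \emph{separator} if $f(I)+f(\cS\setminus I)=f(\cS)$. Equivalently, the relations on $\cS$ are closed under multiplication by the indicator of $I$. Separators therefore form a Boolean algebra. Let $\mathcal P_*$ be its set of atoms. Then $f(\cS)=\sum_{I\in\mathcal P_*}f(I)$. Since $\mathcal P_*$ is determined by $f$, it has the stated invariance.

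It remains to show that $f(I)=r(I)-R$ for an atom $I$. Let $h\in\cH$ be orthogonal to $\cW_s(U)$ for all $s\in I$. Then there are vectors $g_s$ with $h-Ug_s\perp\cW_s$. Take a relation $w$ on $I$ and a direction $U'\in\cH^R$. By constancy of rank, $w$ extends to a smooth family of relations for $U+\epsilon U'$. Its derivative at zero satisfies
\[
\dot w_s\in\cW_s,\qquad\sum_s\dot w_s=0,\qquad U^T\dot w_s=-U'^Tw_s .
\]
Consequently
\[
0=\sum_s\dot w_s^Th=\sum_s\dot w_s^TUg_s=-\sum_sw_s^TU'g_s .
\]
As $U'$ is arbitrary, $\sum_sw_sg_s^T=0$. So the relations on $I$ are closed under multiplication by each coordinate of $s\mapsto g_s$, and hence by polynomials in that coordinate. If a coordinate were nonconstant, one of its level sets would be a separator strictly inside $I$. Thus $g_s$ is constant on $I$, and $h\in\col U+(\cH\cap\cW_I^\perp)$. This space has dimension $R+\dim\cH-r(I)$. Hence $f(I)\ge r(I)-R$, and the reverse inequality was noted above.
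\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:library}]
If \eqref{eq:part} fails, then either some $S_sU$ has rank below $R$, or \eqref{eq:upper} gives $\dim\cK(U)>R$. In both cases Lemma~\ref{lem:id} rules out identifiability. If \eqref{eq:part} holds, applying it to $\{s\}$ and its complement (when nonempty) gives $r(\{s\})\ge R$. Lemma~\ref{lem:lov} then gives $\dim\cK(U)=R$ for almost every $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Slow-axis translations preserve $\cH$ and permute the combs cyclically. An invariant partition of $\Z_D$ consists of the $d$ cosets of $d\Z_D$, for some $d\mid D$. Each block together reads one comb of spacing $d$.

On such a comb, Fourier modes in the same coset of $\cA_d$ are proportional, and different cosets give independent vectors. So each block has rank $|\Omega+\cA_d|/d$. For this partition, \eqref{eq:part} reads
\[
|\Omega+\cA_d|-dR\ge|\Omega|-R,
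\]
which is \eqref{eq:alias}. This proves necessity. The case $d=D$ implies $r(\{s\})\ge R$, so Lemma~\ref{lem:lov} proves sufficiency.

For an identifiable video without noise, the null space in Step 2 is $\wh\cE\cap\cH=\cK(U)=\col U$. Hence $\wh M=M$.

For $k$ consecutive frequencies, the right side of \eqref{eq:alias} is $W\min\{L-k,(d-1)k\}$. Since $R\le kW$, only the first term matters, and $d=D$ is the strongest case.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
The partition into singletons gives necessity. For sufficiency, the inequality implies $N/D_i\ge R$, so it is enough to check translation-invariant partitions. Suppose a block contains combs of both spacings. Translations by multiples of $D_1$ fix the first comb and move the second through all its offsets, and likewise for $D_2$. The block is then the whole library, and \eqref{eq:part} holds with equality. If no block mixes spacings, the left side of \eqref{eq:part} is $2N-|\mathcal P|R\ge2N-(D_1+D_2)R\ge N-R$.
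\end{proof}

\subsection{Bounding the noise}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
\emph{Error on one comb.} Fix $s$, and split $\R^n$ into $\col U_s$ and its complement. Accordingly, write $Y_s$ as a block $Y'$ with $R$ rows above a block $Y''$. The latter is pure noise and is independent of $Y'$. Let $P'$ project onto the row space of $Y'$. Let $\mathcal G$ be the event that, for every $s$,
\[
\|E_s\|\le C\sigma\sqrt{n+T_s},\qquad\|Y''P'\|\le C\sigma\sqrt n .
\]
It has probability at least $1-2De^{-n}$, and we work on it.

By (A1) and (A3), the signal in \eqref{eq:data} has $R$th singular value at least $\sigma_R/(4D)$. By \eqref{eq:snr}, $\|E_s\|$ is at most a tenth of that singular value. Thus $\beta=\sigma_{\min}(Y')$ satisfies $\|E_s\|\le\beta/9$ and $\beta\ge\sigma_R/(5D)$. A unit vector in the leading singular subspace of $Y_s$ is within $\|E_s\|/\beta\le1/9$ of $\col U_s$. So this subspace is the graph of a map $\Theta_s$ from $\col U_s$ to its complement, with $\|\Theta_s\|\le1$.

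The graph is invariant under $Y_sY_s^T$, which gives
\[
Y''Y'^T+Y''Y''^T\Theta_s=\Theta_sY'Y'^T+\Theta_sY'Y''^T\Theta_s .
\]
Multiply on the right by $(Y'Y'^T)^{-1}Y'$, whose norm is $1/\beta$. With $x=\|\Theta_sY'\|$ we have $\|\Theta_s\|\le x/\beta$, and so $x\le\|Y''P'\|+x/81+x/9$. Hence $x\le C\sigma\sqrt n$. It follows that
\begin{equation}\label{eq:theta}
\|\Theta_sU_s\Sigma V_s^T\|\le x+\|\Theta_s\|\|E_s\|\le C\sigma\sqrt n,\qquad
\delta:=\max_s\|\Theta_s\|\le\frac{C\sigma\sqrt{ND}}{\sigma_R}\le\frac c\eta .
\end{equation}
The last constant can be made as small as needed through \eqref{eq:snr}.

Let $\widetilde U$ equal $U_s+\Theta_sU_s$ on comb $s$. Its columns lie in $\wh\cE$, and $\|\widetilde U-U\|\le\delta$. Put $\Xi=(\widetilde U-U)\Sigma V^T$. By (A3) and \eqref{eq:theta},
\[
\|S_s\Xi\|_F^2\le4DR\,\|\Theta_sU_s\Sigma V_s^T\|^2\le C\sigma^2RN .
\]
Apply to one $E_s$ any orthogonal map that fixes $\col U_s$ pointwise. This preserves the noise law and $\mathcal G$, and applies the same map to $S_s\Xi$. Therefore $\E[\Xi\Xi^T\mathbf 1_{\mathcal G}]$ is block diagonal, and block $s$ is a multiple of a projection of rank $n-R\ge n/2$. We obtain
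\begin{equation}\label{eq:iso}
\|\Xi\|_F^2\le C\sigma^2DRN,\qquad\E[\Xi\Xi^T\mathbf 1_{\mathcal G}]\preceq C\sigma^2DR\,I .
\end{equation}

\emph{Joining the combs.} Let $P$ project onto $\cE=\{U\circ g\}$, and let $\wh P$ project onto $\wh\cE$. Put $Q=\Pp P$ and $\wh Q=\Pp\wh P$, so that $\|\wh Q-Q\|\le\delta$. By (A1), $\|U\circ g\|^2\le4\sum_j\|\hat g_j\|^2$. Together with (A2), this shows that $Q$ has rank $(D-1)R$ and
\begin{equation}\label{eq:Qplus}
\|Q^+\|^2\le16\max_{j\ne0}\lambda_j^{-1}\le16\eta,\qquad\|Q^+\|_F^2\le16R\eta .
\end{equation}
Let $Q'=\wh Q(I-\wh U\wh U^T)$. This is the SVD of $\wh Q$ truncated to rank $(D-1)R$. Weyl's inequality gives $\|Q'-Q\|\le2\delta$ and $\|Q'^+\|\le8\sqrt\eta$. By \eqref{eq:wedin}, $\|Q'^+-Q^+\|\le C\eta\delta\le1$.

We have $Q'^+\wh Q=\wh P-\wh U\wh U^T$ and $Q'^+\Pp=Q'^+$. Since $\wh P\widetilde U=\widetilde U$ and $\Pp U=0$, it follows that
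\[
(I-\wh U\wh U^T)U=\big(Q'^+-(I-\wh U\wh U^T)\big)(\widetilde U-U).
\]
This identity has two consequences. First, $J=(I-\wh U\wh U^T)M$ satisfies $\|J\|_F\le\|Q^+\Xi\|_F+2\|\Xi\|_F$. By \eqref{eq:iso} and \eqref{eq:Qplus},
\begin{equation}\label{eq:J}
\E[\|J\|_F^2\mathbf 1_{\mathcal G}]\le C\sigma^2DR\,(R\eta+N).
\end{equation}
Second, $\|(I-\wh U\wh U^T)U\|\le9\delta\sqrt\eta\le9c/\sqrt\eta$. As $\eta\ge D/2$, some orthogonal $O$ satisfies $\|\wh UO-U\|\le1/(4\sqrt D)$. With (A1), this gives $\|(S_s\wh U)^+\|^2\le16D$ for all $s$.

\emph{Fitting the frames.} Write $J=J_0V^T$, where $\|J_0\|_F=\|J\|_F$. On the frames with offset $s$, the error $\wh M-M$ equals
\[
\wh U(S_s\wh U)^+(S_sJ_0V_s^T+E_s)-J_0V_s^T .
\]
By (A3), $\sum_s\|S_sJ_0V_s^T\|_F^2\le(4/D)\|J\|_F^2$. Also
\[
\sum_s\|(S_s\wh U)^+E_s\|_F^2\le16DR\sum_s\|E_s\|^2\le C\sigma^2DR(N+T).
\]
Combining these bounds with \eqref{eq:J} proves the theorem.
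\end{proof}

\subsection{Bounding the leakage of random cells}

The next lemma uses the iterated Khintchine method; see~\cite{chaos}.

\begin{lemma}\label{lem:gram}
Let $K_{jr}$ be complex $N\times N$ matrices, where $j$ and $r$ each take at most $N$ values. Let $\Gamma$ have columns $K_{jr}\xi_r$, with independent standard real Gaussian vectors $\xi_r$. Suppose $v\le1$ and
\[
\|\E\Gamma^*\Gamma\|\le2,\qquad\Big\|\sum_{j,r}K_{jr}K_{jr}^*\Big\|\le v,\qquad\max_r\sum_j\|K_{jr}\|^2\le v .
\]
Then $\|\Gamma^*\Gamma-\E\Gamma^*\Gamma\|\le C\sqrt v\log N$ with probability at least $1-N^{-4}$.
\end{lemma}

\begin{proof}
Let $\mathsf q(\xi,\xi')$ be the matrix with entries $\xi_r^TK_{jr}^*K_{j'r'}\xi'_{r'}$, where $\xi'$ is an independent copy of $\xi$. With $\xi^\pm=(\xi\pm\xi')/\sqrt2$,
\[
\mathsf q(\xi,\xi)-\mathsf q(\xi',\xi')=\mathsf q(\xi^+,\xi^-)+\mathsf q(\xi^-,\xi^+).
\]
By Jensen's inequality, the $L^p$ norm of the deviation is thus at most twice that of $\mathsf q(\xi,\xi')$.

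Apply the Khintchine inequality to $\xi$ and then to $\xi'$, with $p=4\log N$. This gives $Cp$ times the largest Schatten norm of four deterministic matrices, in which each of the two Gaussian indices is attached to the rows or to the columns. Each has rank at most $N^4$, so its Schatten norm is at most $e$ times its operator norm.

If the index of $\xi$ goes to the rows and that of $\xi'$ to the columns, the matrix is $[K_{jr}^*K_{j'r'}]$. Its norm is $\|\sum K_{jr}K_{jr}^*\|\le v$.

With the opposite assignment, the matrix is block diagonal in $(r,r')$. Each block is $[(K_{jr}^*K_{j'r'})^T]_{j,j'}$, whose norm is at most $(\sum_{j,j'}\|K_{jr}\|^2\|K_{j'r'}\|^2)^{1/2}\le v$.

If both go to the rows, the matrix sends $z$ to the family $(K_{jr}^*K_{r'}(z))_{j,r,r'}$, where $K_{r'}(z)=\sum_{j'}z_{j'r'}K_{j'r'}$. The squared length of this family is at most
\[
v\sum_{r'}\|K_{r'}(z)\|_F^2=v\,\E\|\Gamma z\|^2\le2v\|z\|^2 .
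\]
The fourth case is symmetric. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
Since $\rho\ge R/N$ and $\|B\|\ge1$, the hypothesis gives $n\ge2R$. Put $A_r=\diag(a_r)$, so that $\sum_rA_r^2\preceq\rho I$.

Suppose an operator $O$ commutes with the translations that preserve every comb. Its column norms are then constant on each comb, and the assumption on the masks gives
\begin{equation}\label{eq:mask}
\frac{\|O\|_F^2}{2N}\le\|OA_r\|_F^2\le\frac{2\|O\|_F^2}{N}.
\end{equation}

First take $K_{jr}=\lambda_j^{-1/2}\Pp\Phi_jBA_r$ for $j\ne0$. The operators $\lambda_j^{-1/2}\Pp\Phi_jB$ lie on distinct diagonals in the Fourier basis. They are therefore orthogonal, and each has squared Frobenius norm $N$. Applying \eqref{eq:mask} to their linear combinations gives $\frac12I\preceq\E\Gamma^*\Gamma\preceq2I$. Lemma~\ref{lem:gram} applies with $v=\rho\chi$ and yields $\Gamma^*\Gamma\succeq0.4I$. Evaluating this at $z_{jr}=\lambda_j^{1/2}(\hat g_j)_r$ gives
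\[
\|\Pp((BF)\circ g)\|^2\ge0.4\sum_{j\ne0}\lambda_j\|\hat g_j\|^2 .
\]

Next fix $s$ and take $K_r=\sqrt D\,S_s^TS_sBA_r$, with $v=D\rho\|B\|^2$. The matrix $D(S_sBF)^T(S_sBF)$ is then within $0.1$ of its mean, and by \eqref{eq:mask} that mean lies between $\frac12I$ and $2I$. Averaging over $s$ shows that $(BF)^T(BF)$ is within $0.1$ of its mean $I$. Orthonormalizing $BF$ gives (A1) and (A2), since $0.4/1.1>1/4$ and $2.1/0.9<4$. We used $D+1$ events, so the failure probability is at most $2N^{-3}$.

Finally, by Lemma~\ref{lem:id} identifiability holds when each $S_sBF$ has rank $R$ and $g\mapsto\Pp((BF)\circ g)$ has its largest possible rank $(D-1)R$. These conditions say that certain minors, which are polynomials in the footprint values, do not vanish. We have shown that they hold somewhere, so they hold almost everywhere.
\end{proof}

\subsection{Bounding certificates}

Call $\Lambda\in\R^{N\times T}$ \emph{sampled} if it vanishes off the observed entries. By the optimality conditions, $M$ solves \eqref{eq:nn} if and only if, for some sampled $\Lambda$, the matrix $Z=\Pi\Lambda$ satisfies
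\begin{equation}\label{eq:cert}
ZV=U,\qquad Z^TU=V,\qquad\|Z\|\le1 .
\end{equation}
Here we use that multiplying a subgradient at $M$ by $\Pi$ gives another subgradient.

\begin{proof}[Proof of Theorem~\ref{thm:nuc}(a)]
Write $\Lambda V=U+H$ with $\Pi H=0$. Since $\Lambda$ is sampled, $\Lambda\Psi_j=\Phi_j\Lambda$. Therefore
\[
Z\Psi_jV=\Pi\Phi_jU+\Pi\Phi_jH,\qquad\Delta_j=U^T\Pi\Phi_jH,
\]
where the second identity follows from the first by multiplying by $U^T$.

Let $\Omega_j=\Omega\setminus(\Omega+(jm,0))$. The columns of $\Pi\Phi_jH$ have Fourier support in $\Omega_j$, and those of $\Pi\Phi_jU$ have Fourier support in $\Omega\setminus\Omega_j$. For a complex unit vector $z$, the bound $\|Z\|\le1$ thus gives
\[
\|\Pi\Phi_jHz\|^2\le1-\|\Pi\Phi_jUz\|^2=\|\Pp\Phi_jUz\|^2 .
\]
The part of $U$ with frequencies in $\Omega_j$ has norm $\|\Pp\Phi_{-j}U\|$. This equals $\|\Pp\Phi_jU\|$, because $U$ and $\Pi$ are real. Multiplying the two bounds proves the claim.
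\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nuc}(b)]
Put $\theta=\max_j\|\Delta_j\|$ and $\ell(g)=\Pp(U\circ g)$. Let $J_s=V_s^TV_s-U_s^TU_s$, so that $\Delta_j=\sum_s\zeta^{js}J_s$ and $\Delta_0=0$. By (A2) and Cauchy--Schwarz,
\begin{equation}\label{eq:wiener}
\sum_{j\ne0}\|\hat g_j\|\le2\sqrt\eta\,\|\ell(g)\| .
\end{equation}
For $z\in\R^R$, the functional $g\mapsto\sum_sg_s^TJ_sz=\sum_{j\neq0}\hat g_j^T\Delta_jz$ is therefore bounded by $2\theta\sqrt\eta\,\|z\|\|\ell(g)\|$. It can be written as $\langle\ell(g),Hz\rangle$ with $Hz$ in the range of $\ell$. This defines $H\in\R^{N\times R}$ with
\[
\Pi H=0,\qquad\|H\|\le2\theta\sqrt\eta,\qquad U_s^TS_sH=J_s .
\]
Let $\Lambda$ be sampled, with blocks $S_s(U+H)(V_s^TV_s)^{-1}V_s^T$. Then $\Lambda V=U+H$ and $U^T\Lambda=V^T$. So $Z=\Pi\Lambda$ satisfies both equalities in \eqref{eq:cert}, and $I-Z^TZ$ annihilates $\col V$.

We show that $x^T(I-Z^TZ)x>0$ for $x\notin\col V$. On the frames with offset $s$, write $x=V_sg_s+x'_s$ with $V_s^Tx'_s=0$. After subtracting an element of $\col V$, we may assume $\hat g_0=0$. Put $a=U\circ g$, $f=H\circ g$ and $\tau=4\theta\eta<1/3$. Then $Zx=\Pi(a+f)$ and $\|x\|^2=\|x'\|^2+\|a\|^2+\langle a,f\rangle$. By \eqref{eq:wiener},
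\[
\|f\|\le\tau\|\ell(g)\|,\qquad
|\langle a,f\rangle|=\Big|\sum_{j,j'}\hat g_j^T\Delta_{j+j'}\hat g_{j'}\Big|\le\tau\|\ell(g)\|^2 .
\]
Hence
\[
\|x\|^2-\|Zx\|^2=\|x'\|^2+\|\Pp(a+f)\|^2-\langle a,f\rangle-\|f\|^2\ge\|x'\|^2+(1-3\tau)\|\ell(g)\|^2 .
\]
By (A2), the right side vanishes only if $x'=0$ and $g=0$. Thus $Z=UV^T+Z'$, where $U^TZ'=0$, $Z'V=0$ and $\|Z'\|<1$.

Let $M+K$ be feasible, and put $K'=(I-UU^T)K(I-VV^T)$. Since $\langle Z,K\rangle=0$, the subgradient inequality gives
\[
\|M+K\|_*\ge\|M\|_*+(1-\|Z'\|)\|K'\|_* .
\]
A minimizer therefore has $K=UA^T+U'V^T$ for some $A$ and some $U'\in\cH^R$ with $U^TU'=0$. The samples of $K$ vanish and every $V_s$ has rank $R$, so $\col U'\subseteq\cK(U)$. By (A2), $\cK(U)=\col U$ and every $U_s$ is injective. Hence $U'=0$, and then $A=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nuc}(c)]
Theorem~\ref{thm:cells}, with constant masks and $\rho=R/N$, gives (A2). Fix $j\ne0$. For each $r$, apply Lemma~\ref{lem:gram} to the two matrices $B/\sqrt N$ and $\Phi_jB/\sqrt N$. The mean Gram matrix is $I$, and we may take $v=8R/N$. This gives $\|U^T\Phi_jU\|\le C\sqrt{R/N}\log N$.

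The norm of $V^T\Psi_jV$ depends only on the schedule and the fixed row space of $G$. In a fixed orthonormal basis of that space, the matrix is a sum of independent centered terms. Their norms and their total variance are at most $\mu R/T$. The matrix Bernstein inequality~\cite{tropp} gives $\|V^T\Psi_jV\|\le C\sqrt{\mu R\log N/T}$, with failure probability at most $N^{-4}$.

Since $\eta\le CD\log N$, both bounds are below $1/(24\eta)$ for all $j\neq0$, with the stated probability. Also $DV_s^TV_s=\sum_j\zeta^{-js}V^T\Psi_jV$ is within $1/24$ of $I$, so the schedule is spanning. Part (b) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nuc}(d)]
The hypotheses give $D\ge C$ and $N\ge CR$. Put $N'=|\Omega|\in[N/4,N/2]$. By rotational invariance, we may take $U$ to be a uniformly random orthonormal frame in $\cH$, independent of $V$ and of the schedule. Condition on the latter two.

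The modulation $\Phi_1$ moves exactly $n$ frequencies out of $\Omega$. With their conjugates, they span a real space of dimension at most $2n$. Write $U$ as an orthonormalized $N'\times R$ Gaussian matrix, and use the singular value bounds with $t=4\sqrt n$. With probability at least $1-2e^{-8n}$,
\begin{equation}\label{eq:leaksmall}
\|\Pp\Phi_1U\|^2\le\frac{49n}{N'/4}\le\frac{784}D .
\end{equation}

Let $A$ be the operator $\Pi(\operatorname{Re}\Phi_1)\Pi$ on $\cH$. In the Fourier basis one reads off $\|A\|\le1$, $\tr A=0$ and $\tr A^2=W(k-m)/2\ge N'/4$. Let $u_1,\dots,u_R$ be the columns of $U$. By concentration on the sphere~\cite{versh},
\[
\beta^2:=\|Au_1\|^2-(u_1^TAu_1)^2\ge1/8
\]
with probability at least $1-Ce^{-cN}$.

Given $u_1$, the vector $\beta^{-1}(u_i^TAu_1)_{i\ge2}$ is distributed as $q=R-1$ coordinates of a uniform unit vector in $\R^{N'-1}$. Its density is at most $(N'/2\pi)^{q/2}$. It therefore falls in any fixed ball of radius $\epsilon\sqrt{q/N'}$ with probability at most $(e\epsilon^2)^{q/2}$. This is at most $e^{-4R}$ for a small absolute $\epsilon$. Center the ball at $\beta^{-1}$ times the corresponding entries of $\operatorname{Re}(V^T\Psi_1V)$. Outside these exceptional events,
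\[
\|\Delta_1\|\ge\|\operatorname{Re}\Delta_1\|\ge c\sqrt{R/N}.
\]
When $D^2R\ge CN$, this exceeds the bound in \eqref{eq:leaksmall}. By part (a), $M$ is not a solution. The exceptional probabilities sum to at most $e^{-R}$.
\end{proof}

\end{document}
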